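Claude

*Autonomous unpublished manuscript*

—Research Paper—

# An Elementary Proof of Ahn's Convergence Theorem for Linear Complementarity Problems

## Abstract

A short proof is given of Ahn's theorem that the projected SOR iteration converges to a solution of a linear complementarity problem (LCP), symmetric or not, whenever an associated nonnegative matrix has spectral radius less than one. The total length of the path of iterates is bounded by a single linear inequality. No matrix powers, Neumann series, contraction principle or Perron–Frobenius theory are used. Under Ahn's step-size restriction, the same inequality settles the cases of M-matrices and quasi-dominant diagonal matrices with positive diagonal, with no spectral radius to estimate.

## 1. INTRODUCTION

The *linear complementarity problem* is a common formulation of linear programs, convex quadratic programs and many equilibrium models. It may be solved by pivoting or by iteration. Iteration suits large sparse problems, since it never alters the data.

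Cryer [5] analyzed projected successive overrelaxation (SOR) for symmetric positive definite matrices, and Mangasarian [9] treated a wider family of methods for symmetric matrices. Ahn [1, Theorem 1] replaced symmetry by the condition $\rho(G)<1$, where $G$ is a nonnegative matrix formed from the data and the iteration parameters. See also Ahn [2] and the recent review [8].

Ahn first derives the recursive inequality $|z^{k+1}-z^k|\le G|z^k-z^{k-1}|$. He then bounds the iterates by the Neumann series $\sum G^k$, extracts an accumulation point, shows that it is a solution, and proves that the whole sequence tends to it. This is a *vector contraction* argument. The general method is found in Ortega and Rheinboldt [10, Section 13.1] and Robert, Charnay and Musy [12], and its use for LCP's in Cottle, Pang and Stone [4, Section 5.3].

The shortest version of that argument known to us omits the accumulation point, but still quotes the theorem that $\rho(G)<1$ makes $\sum G^k$ converge. For nonnegative $G$, the quoted theorem is itself a linear case of the result to be proved (see Section 4). It is usually obtained from the Jordan or Schur form, or from Gelfand's formula.

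This paper dispenses with both that theorem and the recursive inequality in $G$. We add up the steps of the iteration before estimating their size. Old and new iterates then contribute to the same sum, and multiplication by one positive vector bounds that sum. The vector comes from the intermediate value theorem.

The ingredients have precedents. The existence of such a positive vector is classical in the theory of M-matrices (Fiedler and Pták [6]), and preserving positivity along a continuous deformation is a familiar device. Bounding an orbit without summing a geometric series is in the spirit of Caristi [3] and Palais [11]. Weighted sums of absolute values are used for linear relaxation methods by Frommer and Szyld [7]. Our contribution is the resulting direct proof; the convergence theorems themselves are not new.

## 2. PRELIMINARIES

Given $M\in R^{n\times n}$ and $q\in R^n$, the LCP asks for $z\in R^n$ with

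(1) $\quad z\ge 0,\quad Mz+q\ge 0,\quad z^T(Mz+q)=0.$

Inequalities, minima, absolute values and the positive part $x_+=\max(x,0)$ are taken entry by entry. In particular,

(2) $\quad |x_+-y_+|\le |x-y|.$

The spectral radius $\rho(G)$ is the largest modulus of an eigenvalue of $G$. We write $e$ for the **row** vector $(1,\dots,1)$, so that $e|x|=\sum_i|x_i|$. Superscripts on vectors count iterations.

## 3. ITERATIVE ALGORITHM

Fix $\omega>0$, a diagonal matrix $E$ with positive diagonal, and a strictly lower or strictly upper triangular matrix $K$. The algorithm comes from a standard reformulation of (1), as in Mangasarian [9].

**Lemma 1:** A vector $z$ solves (1) if and only if $z=[z-\omega E(Mz+q)]_+$.

**Proof:** Since $z-(z-w)_+=\min(z,w)$, the equation says that $\min(z,\omega E(Mz+q))=0$. This means that, for each $i$, the numbers $z_i$ and $(Mz+q)_i$ are nonnegative and one of them is zero. ///

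**Algorithm 1** (Algorithm 2 of [1])**:** Choose $z^0\ge0$, and for $k=0,1,\dots$ set

(3) $\quad z^{k+1}=[z^k-\omega E(Mz^k+q+K(z^{k+1}-z^k))]_+.$

As $K$ is strictly triangular, (3) determines the entries of $z^{k+1}$ one after another. Inside the bracket, the coefficient matrices of $z^k$ and $z^{k+1}$ have absolute values

$$A=|I-\omega E(M-K)|\qquad\text{and}\qquad B=\omega E|K|,$$

respectively.

## 4. CONVERGENCE PROPERTIES

**Theorem 1** (Ahn)**:** Let $G=(I-B)^{-1}A$, and assume $\rho(G)<1$. Then, for every $q$ and every $z^0\ge 0$, the sequence $\{z^k\}$ of Algorithm 1 converges to a solution of (1).

In particular, a solution exists, the sequence is bounded, and its accumulation point solves (1). Thus all the assertions of [1, Theorem 1] are included.

**Proof of Theorem 1:** *A positive vector.* Move a matrix $X$ along straight segments from $0$ to $B$ and then to $B+A$. Throughout, $X\ge0$ and $I-X$ is invertible: for $0\le t\le1$, the matrix $I-tB$ is unit triangular, and $I-B-tA=(I-B)(I-tG)$ with $\rho(tG)<1$. Hence the row vector $p=e(I-X)^{-1}$ moves continuously. Its least entry starts at $1$ and is never $0$, because $p\ge0$ forces $p=e+pX\ge e$. So at the end of the path,

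(4) $\quad p>0,\qquad p(I-A-B)=e.$

*The total length.* Put $d^k=|z^{k+1}-z^k|$ and $s=d^0+\dots+d^N$. Subtracting consecutive instances of (3) and using (2) gives $d^k\le Ad^{k-1}+Bd^k$ for $k\ge1$. Summing over $k=1,\dots,N$ gives $s-d^0\le As+Bs$, that is,

(5) $\quad (I-A-B)s\le d^0.$

Multiplying by $p$, we obtain $es\le pd^0$ for every $N$. Therefore $\sum_k(z^{k+1}-z^k)$ converges absolutely, and $z^k$ has a limit $z$. Letting $k\to\infty$ in (3) gives $z=[z-\omega E(Mz+q)]_+$, so $z$ solves (1) by Lemma 1. ///

The proof is complete, and the following remarks are not needed for it.

**Comparison with the vector contraction proof.** Both proofs subtract consecutive instances of (3), and both end by passing to the limit. In between, the vector contraction proof shows that $(I-B)^{-1}\ge0$, solves for $d^k$, iterates to get $d^k\le G^kd^0$, and invokes the Neumann series theorem. These four steps are replaced here by (4) and (5).

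The last of the four is short only because it is a citation. To see what it contains, take any $G\ge0$ with $\rho(G)<1$, and choose

$$K=0,\quad \omega E=I,\quad M=I-G,\quad q=-e^T,\quad z^0=0.$$

Then $z^k=(I+G+\dots+G^{k-1})e^T$, and convergence of $\{z^k\}$ is equivalent to convergence of $\sum G^k$. The earlier argument thus reduces Theorem 1 to a linear case and quotes that case. The proof above, in about the space of the reduction alone, proves both. Its only use of the spectral condition is that $G$ has no real eigenvalue in $[1,\infty)$.

**Error bound and uniqueness.** Restarting the iteration at $z^k$, the bound $es\le pd^0$ yields

$$e|z-z^k|\le p\,|z^{k+1}-z^k|.$$

If $x$ and $y$ both solve (1), the corresponding constant sequences satisfy (3). Subtraction gives $(I-A-B)|x-y|\le0$, and multiplication by $p$ gives $x=y$.

**The assumption on $K$.** In [1], $K$ is called triangular where the algorithm is stated and strictly triangular in the proof of Lemma 3. Some restriction on its diagonal is necessary. For $n=1$, $\omega=E=q=1$, $M=-1$ and $K=-2$, we have $G=0$, yet the sequence $0,1,0,1,\dots$ satisfies (3). Our proof needs only that $I-tB$ be invertible for $0\le t\le1$. It therefore applies unchanged to any $K$ and any sequence satisfying (3), provided that $\rho(B)<1$ and $\rho(G)<1$.

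## 5. SPECIFIC ALGORITHMS AND CONVERGENCE RESULTS

Ahn obtains two special cases by verifying that $\rho(G)<1$. That verification can be skipped. Inequality (5) holds without any spectral condition, and any bound on $s$ independent of $N$ gives convergence to a solution as above.

Let $L$ and $U$ be the strictly lower and strictly upper triangular parts of $M$, and suppose that

(6) $\quad K\in\{0,L,U\}\quad\text{and}\quad \omega E_{ii}M_{ii}\le1\ \text{ for all } i.$

The choice $K=0$ gives *projected Jacobi overrelaxation*, and the other two give *projected SOR*. In each case $A$ and $B$ have no nonzero position in common, and $A+B=|I-\omega EM|$.

**Theorem 2** (cf. [1, Theorem 2])**:** Assume (6), and let $M$ be an M-matrix, *i.e.*, $M_{ij}\le0$ for $i\ne j$ and $M^{-1}\ge0$. Then Algorithm 1 converges to a solution of (1).

**Proof:** Here $I-\omega EM\ge0$, so (5) reads $\omega EMs\le d^0$. Hence $s\le M^{-1}(\omega E)^{-1}d^0$ for every $N$. ///

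**Theorem 3** (cf. [1, Theorem 3], where $K=0$)**:** Assume (6), and suppose that some vector $v>0$ satisfies $M_{ii}v_i>\sum_{j\ne i}|M_{ij}|v_j$ for all $i$. Then Algorithm 1 converges to a solution of (1).

**Proof:** The hypotheses give $|I-\omega EM|v<v$, so $(A+B)v\le\theta v$ for some $\theta<1$. Put $\sigma=\max_i s_i/v_i$ and $\delta=\max_i d^0_i/v_i$. By (5), $s\le(\delta+\theta\sigma)v$. Hence $\sigma\le\delta/(1-\theta)$ for every $N$. ///
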